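\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Lc}{L_{\rm c}}
\allowdisplaybreaks

\begin{document}

\title{Accelerated Distributed Nash Equilibrium Seeking over Time-Varying Digraphs in Weakly Coupled and in Strongly Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies Nash equilibrium (NE) seeking by agents that have smooth costs and closed convex action sets and communicate over uniformly connected time-varying digraphs. The heavy-ball algorithm of Nguyen, Nguyen and Nedi\'c converges geometrically in unconstrained strongly monotone games under a network-dependent bound on the coupling. Its guaranteed time constant is at least quadratic in the condition number $\kappa$ of the local costs. We show that a single-loop modification with constant, purely local parameters converges under the standard best-response contraction condition, for every modulus $q<1$. Its time constant is the larger of $(1+\sqrt\kappa)/(1-q)$ and a network term that does not involve $\kappa$, and it can diverge for every $q>1$. A second, multi-loop algorithm handles strongly monotone games with coupling of any size. For $\kappa\ge4$, its time constant is optimal up to an absolute factor, on every fixed strongly connected digraph and in the worst case over sequences of such digraphs. Optimality refers to dimension-free guarantees of possibly randomized algorithms that evaluate one partial gradient per agent and round. The hard games are quadratic.
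\end{abstract}

\section{Introduction}

Many networked systems consist of self-interested agents whose costs depend on each other's decisions, and a Nash equilibrium (NE) is their natural operating point. When no coordinator broadcasts the joint action, an agent has to estimate it from the messages of its neighbors. The speed of NE seeking is then limited by the conditioning of the local costs, the coupling among the agents, and the network.

For fixed undirected graphs, geometric rates of gradient play are established in~\cite{TSN21}. Operator extrapolation is used in~\cite{TN25} to obtain a time constant that is quadratic in the condition number of the game. Switching digraphs are treated in~\cite{BG21} with balanced weights and in~\cite{NNN22} with row-stochastic weights. Reference~\cite{NBDNN23} obtains network-independent step-sizes for projected gradient play over digraphs under diagonal dominance, a type of condition long used for asynchronous best responses~\cite{BT89,Scutari14}. None of these rates has a square-root dependence on a condition number.

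Our starting point is the heavy-ball algorithm \textbf{DNE-HB} of Nguyen, Nguyen and Nedi\'c~\cite{NNN23}. Consider $m$ agents and a $\mu$-strongly monotone game. Let $L$ and $\Lc$ bound the Lipschitz constants of a partial gradient in the agent's own action and in the other actions, respectively, and let $\kappa=L/\mu$. Theorem~1 of~\cite{NNN23} gives geometric convergence for unconstrained actions, provided that
\begin{equation}\label{eq:old}
\sqrt2\,\Lc<\sigma\mu .
\end{equation}
Here $\sigma\le1/m$ is a network constant that can be exponentially small in $m$. If $c<1$ is the consensus contraction factor, the time constant certified there is at least of order $c\kappa^2/(\sigma^2(1-c))$; see Remark~\ref{rem:compare}. Acceleration is observed only numerically, and constraints are left open.

Faster rates are known when the players exchange information directly. For two-player zero-sum games with coupling constant $\ell\le L$, Wang and Li~\cite{WL20} obtain the complexity $\sqrt{L(\mu+\ell)}/\mu$ up to logarithms. The recent preprint~\cite{NL26} shows that a bound of this form is optimal for nonlinear coupling, whereas bilinear coupling admits the smaller bound $\sqrt\kappa+\ell/\mu$~\cite{THO22,ZHZ22}. Luo, Rodomanov and Stich~\cite{LRS26} decouple a monotone game into regularized local minimizations, so that the number of exchanges depends on the coupling only.

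\textbf{Contributions.} We solve the problem of~\cite{NNN23} under weaker assumptions and at an accelerated rate. Our results concern modified algorithms and not \textbf{DNE-HB} itself. Indeed, the heavy-ball method with constant parameters has no square-root rate even for smooth strongly convex minimization~\cite{GTD25}. Both algorithms below allow closed convex action sets and any graph sequence on which information spreads to all agents within $\tau$ rounds.
\begin{enumerate}
\item The algorithm \textbf{DNE-A} keeps the format of~\cite{NNN23}: one loop, row-stochastic averaging, and constant non-identical parameters. It converges whenever $q=\sqrt{m-1}\,\Lc/\mu<1$, which is weaker than~\eqref{eq:old} and does not involve the network. More generally, it converges under a contraction condition that requires no monotonicity. Each agent tunes it from its own cost alone. Under the hypotheses of~\cite{NNN23} and with the same weights, the time constant is $O\big(\sqrt\kappa+\frac{\ln(4/\sigma)}{\sigma(1-c)}\big)$. With time-stamped messages it is $O(\sqrt\kappa+m/\ln m)$ (Theorem~\ref{thm:A} and Remark~\ref{rem:compare}). The threshold $1$ cannot be raised for this algorithm (Proposition~\ref{prop:div}).
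\item The multi-loop algorithm \textbf{DNE-P} applies to strongly monotone games with any coupling constant $\ell$, and one may always take $\ell=\sqrt{m-1}\,\Lc$. Its time constant is of order
\begin{equation}\label{eq:Tstar}
T^*(\ell,\tau)=\frac{\sqrt{L(\mu+\ell)}}{\mu}+\frac{\tau}{\ln(1+\mu/\ell)}
\end{equation}
(Theorem~\ref{thm:P}). It adapts the decoupling idea of~\cite{LRS26} to strong monotonicity and to networks.
\item For $\kappa\ge4$, no algorithm that evaluates one partial gradient per agent and round has a dimension-free time constant of smaller order than~\eqref{eq:Tstar}, even with randomization. This holds on every fixed strongly connected digraph of diameter $\tau$. It also holds, with $\ell=\sqrt{m-1}\,\Lc$ and $\tau=m-1$, in the worst case over the games and graph sequences of~\cite{NNN23} (Theorem~\ref{thm:low}). In the latter sense, \textbf{DNE-A} with time stamps is optimal for $q\le1/2$. In contrast with the zero-sum case, quadratic costs already force the first term of~\eqref{eq:Tstar}.
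\end{enumerate}

Section~\ref{sec:formu} states the problem and Section~\ref{sec:algo} describes the algorithms. Their rates are proved in Section~\ref{sec:conv}. Section~\ref{sec:low} contains the worst-case examples, and Section~\ref{sec:conc} lists open questions.

\textbf{Notations.} We write $[m]=\{1,\dots,m\}$. The symbols $\one$ and $\e_s$ stand for the all-ones vector and the coordinate vectors. Vectors carry the Euclidean norm and linear maps the induced norm. For a positive vector $\pi$, let $\|r\|_\pi^2=\sum_i\pi_ir_i^2$. For a closed convex set $Y$, $\Pi_Y$ is the projection onto $Y$ and $N_Y(u)$ is the normal cone at $u$. The symbol $O(\cdot)$ hides absolute constants only.

\section{Problem Formulation}\label{sec:formu}

There are $m\ge2$ agents. Agent $i$ chooses $x_i$ in a nonempty closed convex set $X_i\subseteq\R^{n_i}$ and incurs a cost $J_i(x_i,x_{-i})$ that is differentiable in $x_i$. Let $X=\prod_iX_i$ and $X_{-i}=\prod_{j\ne i}X_j$, and let $F(x)=(\nabla_iJ_i(x))_{i\in[m]}$ be the game mapping. The first assumption is in force throughout.

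\begin{assumption}\label{as:smooth}
For every $i$ and $x\in X$, the function $J_i(\cdot,x_{-i})$ is $\mu_i$-strongly convex on $X_i$ with an $L_i$-Lipschitz gradient, where $0<\mu_i\le L_i$. The map $\nabla_iJ_i(x_i,\cdot)$ is $L_{-i}$-Lipschitz on $X_{-i}$, where $L_{-i}>0$.
\end{assumption}

Put $\kappa_i=L_i/\mu_i$, $\kappa=\max_i\kappa_i$, $L=\max_iL_i$ and $\Lc=\max_iL_{-i}$. The last two constants are called $L_1$ and $L_2$ in~\cite{NNN23}. A point $x^*\in X$ is an NE if and only if
\begin{equation}\label{eq:NE}
\la\nabla_iJ_i(x^*),u-x_i^*\ra\ge0\qquad\text{for all }u\in X_i,\ i\in[m].
\end{equation}
Each algorithm uses just one of the next two assumptions.

\begin{assumption}\label{as:weak}
There are $q\in(0,1)$ and $p_1,\dots,p_m>0$ such that, for all $i$ and all $x,y,y'\in X$,
\[
\|\nabla_iJ_i(x_i,y_{-i})-\nabla_iJ_i(x_i,y'_{-i})\|\le q\,\mu_ip_i\max_{j\ne i}\|y_j-y_j'\|/p_j .
\]
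\end{assumption}

\begin{assumption}\label{as:mono}
The mapping $F$ is $\mu$-strongly monotone on $X$ with $\mu>0$, and $\ell>0$ is such that, for all $x,y,y'\in X$,
\begin{equation}\label{eq:ell}
\sum_{i=1}^m\|\nabla_iJ_i(x_i,y_{-i})-\nabla_iJ_i(x_i,y'_{-i})\|^2\le\ell^2\|y-y'\|^2 .
\end{equation}
\end{assumption}

\begin{remark}\label{rem:ass}
Either assumption gives a unique NE. Under Assumption~\ref{as:weak}, the best-response map is a $q$-contraction in the norm $\max_j\|x_j\|/p_j$. For Assumption~\ref{as:mono}, see~\cite[Theorem~2.3.3]{FP03}. In a strongly monotone game we may and do take $\mu_i=\mu$. Inequality~\eqref{eq:ell} always holds with $\ell=\sqrt{m-1}\,\Lc$. Assumption~\ref{as:weak} then holds with $p_i=1$ and $q=\sqrt{m-1}\,\Lc/\mu$ if this number is below $1$. Since $\sigma\le1/m$, condition~\eqref{eq:old} implies
\begin{equation}\label{eq:oldq}
q<\frac{\sqrt{m-1}}{\sqrt2\,m}\le\min\Big\{\frac1{\sqrt8},\frac1{\sqrt{2m}}\Big\}.
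\end{equation}
\end{remark}

\section{Distributed Nash Equilibrium Seeking}\label{sec:algo}

In round $k=0,1,\dots$, every agent $i$ may evaluate $\nabla_iJ_i$ at one point of $X$. It then sends a message to its out-neighbors in a digraph $\G_k=([m],\mathsf E_k)$, reads its incoming messages, and selects an action $x_i^{k+1}$.

\begin{assumption}\label{as:graph}
All nodes of every $\G_k$ have self-loops. There is an integer $\tau\ge1$ such that, for all $k,i,j$, some sequence $j=i_0,i_1,\dots,i_\tau=i$ satisfies $(i_t,i_{t+1})\in\mathsf E_{k+t}$ for $0\le t<\tau$.
\end{assumption}

\begin{remark}
If every $\G_k$ is strongly connected, as in~\cite{NNN23}, the set of nodes reached from $j$ grows in each round until it equals $[m]$. Hence $\tau=m-1$ is admissible. Likewise, $\tau=mB$ is admissible for a $B$-strongly-connected sequence. For a fixed graph, $\tau$ can be taken to be the diameter.
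\end{remark}

We say that an algorithm has \emph{time constant} $T$ on a class of games if, when all agents start from a common point $x^0$,
\begin{equation}\label{eq:T}
\mathbb E\|x^k-x^*\|^2\le Ce^{-k/T}\|x^0-x^*\|^2\qquad\text{for all }k\ge0 .
\end{equation}
The constant $C$ may depend on the network and on the parameters of the class, but not on the game or on the dimensions $n_i$. The expectation matters only for randomized algorithms.

In Algorithm~1, agent $i$ stores a vector $z_i^k\in X$ whose block $z_{ij}^k$ estimates $x_j^k$. As in leader-following schemes~\cite{YH17}, an agent does not average its own action. The local step is an accelerated step of the Nesterov and Auslender--Teboulle type~\cite{Nes04,AT06}.

\begin{center}
\begin{tabular}{l}
\hline
\multicolumn{1}{c}{\textbf{Algorithm 1: DNE-A}}\\
\hline
Agent $i$ picks $\theta_i\in(0,1]$ with $(\kappa_i-1)\theta_i^2\le1-\theta_i$, for instance $\theta_i=1/(1+\sqrt{\kappa_i})$.\\
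It picks $z_i^0\in X$ and sets $x_i^0=y_i^0=z_{ii}^0$.\\
\textbf{for} $k=0,1,\dots$, agent $i$ transmits $z_i^k$ and computes\\
\quad $u_i^k=(1-\theta_i)y_i^k+\theta_ix_i^k$;\\
\quad $x_i^{k+1}=\Pi_{X_i}\big[(1-\theta_i)x_i^k+\theta_iu_i^k-(\theta_i/\mu_i)\nabla_iJ_i(u_i^k,z_{i,-i}^k)\big]$;\\
\quad $y_i^{k+1}=(1-\theta_i)y_i^k+\theta_ix_i^{k+1}$;\\
\quad $z_{ii}^{k+1}=x_i^{k+1}$, and $z_{ij}^{k+1}$ for $j\ne i$ by one of the two rules below.\\
\textbf{end for}\\
\hline
\end{tabular}
\end{center}

\emph{Averaging rule.} Set $z_{ij}^{k+1}=\sum_l[W_k]_{il}z_{lj}^k$. The matrix $W_k$ is row-stochastic, with $[W_k]_{il}\ge w>0$ if $(l,i)\in\mathsf E_k$ and $[W_k]_{il}=0$ otherwise. These are the weights of~\cite{NNN23}.

\emph{Time-stamp rule.} The vector $x_j^t$ travels with the stamp $t$, and initial guesses have the stamp $-1$. Among the blocks $z_{lj}^k$ with $(l,i)\in\mathsf E_k$, agent $i$ copies one with the largest stamp.

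If $X_i=\R^{n_i}$, eliminating $x_i^k$ gives
\[
y_i^{k+1}=y_i^k-\alpha_i\nabla_iJ_i(u_i^k,z_{i,-i}^k)+\beta_i(y_i^k-y_i^{k-1}),\qquad u_i^k=y_i^k+(1-\theta_i)(y_i^k-y_i^{k-1}),
\]
with $\alpha_i=\theta_i^2/\mu_i$ and $\beta_i=(1-\theta_i)(1-\theta_i+\theta_i^2)$. This is a heavy-ball recursion with a look-ahead gradient. Its momentum tends to $1$ as $\kappa_i\to\infty$, whatever the network.

Algorithm~2 is meant for coupling of any size and proceeds in stages. Like the method of~\cite{LRS26}, it combines inexact regularized best responses with a correction of the hybrid proximal extragradient type~\cite{SS99}. Agent $i$ needs $\mu$, $\ell$ and $L_i$, but no network constant.

\begin{center}
\begin{tabular}{l}
\hline
\multicolumn{1}{c}{\textbf{Algorithm 2: DNE-P}}\\
\hline
Let $\lambda=4\ell$. Agent $i$ sets $a_i^0=v_i^0=x_i^0\in X_i$ and waits for all blocks of $a^0$.\\
In every round it plays its latest $a_i^t$. For each $j$, it keeps and transmits\\
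the two latest blocks $a_j^t$ that it has seen, with their indices $t$.\\
\textbf{for} $t=0,1,\dots$, agent $i$\\
\quad sets $\phi(u)=J_i(u,a_{-i}^t)+\frac\lambda2\|u-v_i^t\|^2$;\\
\quad uses Lemma~\ref{lem:res} to find $a_i^{t+1}\in X_i$ and $\nu_i^{t+1}\in N_{X_i}(a_i^{t+1})$ with\\
\qquad $\|\nabla\phi(a_i^{t+1})+\nu_i^{t+1}\|\le\ell\|a_i^{t+1}-a_i^t\|$;\\
\quad waits for all blocks of $a^{t+1}$ and computes\\
\qquad $r_i^{t+1}=\nabla_iJ_i(a^{t+1})+\nu_i^{t+1}+\lambda(a_i^{t+1}-v_i^t)$,\quad $v_i^{t+1}=a_i^{t+1}-r_i^{t+1}/(\lambda+\mu)$.\\
\textbf{end for}\\
\hline
\end{tabular}
\end{center}

\section{Geometric Convergence of \textbf{DNE-A} and \textbf{DNE-P}}\label{sec:conv}

\subsection{Preliminaries}

We first collect what is needed about the estimates and about local minimization. Under both rules, $z_{ij}^k$ is a convex combination of $x_j^0,\dots,x_j^k$ and the initial guesses $z_{lj}^0$. In particular, it lies in $X_j$. Let $h\ge1$ be an integer and $\delta\in[0,1)$. We say that the estimates have \emph{memory} $(h,\delta)$ if, for all $i,j$ and $k\ge h$, the block $z_{ij}^k$ is a convex combination of $x_j^{k-h},\dots,x_j^k$ and of the old estimates $z_{lj}^{k-h}$, $l\ne j$, in which the old estimates have total weight at most $\delta$.

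\begin{lemma}\label{lem:mem}
Let Assumption~\ref{as:graph} hold.
\begin{enumerate}
\item[(a)] The time-stamp rule has memory $(\tau,0)$, and the averaging rule has memory $(\tau,1-w^\tau)$.
\item[(b)] Let $\pi_k$ be stochastic vectors with entries at least $\sigma>0$ and $\pi_{k+1}^\T W_k=\pi_k^\T$. Let $c\in(0,1)$ satisfy $\|W_kr-(\pi_k^\T r)\one\|_{\pi_{k+1}}\le c\|r-(\pi_k^\T r)\one\|_{\pi_k}$ for all $k$ and $r\in\R^m$. (The constants $\sigma$ and $c$ of~\cite{NNN23} have these properties.) Then the averaging rule has memory $(h,1/2)$ with $h=\lceil\ln(4/\sigma)/(\sigma(1-c))\rceil$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Take the path of Assumption~\ref{as:graph} that leaves $j$ at time $k-\tau$ and reaches $i$ at time $k$. Stamps do not decrease along it, so $z_{ij}^k$ has a stamp of at least $k-\tau$. For the averaging rule, expand $z_{ij}^k$ backwards for $\tau$ rounds, and stop each branch when it meets agent $j$. The branch that follows the path does meet $j$, and its weight is at least $w^\tau$.

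(b) Let $r_i^t$ be the total weight of the old estimates in the expansion of $z_{ij}^t$. Then $r^{k-h}=\one-\e_j$, and $r^{t+1}$ is $W_tr^t$ with its $j$th entry set to zero. Since $r_j^t=0$, the Cauchy--Schwarz inequality gives $(\pi_t^\T r^t)^2\le(1-\sigma)\|r^t\|_{\pi_t}^2$. Splitting $W_tr^t$ into its weighted mean and the remainder, we get
\[
\|r^{t+1}\|_{\pi_{t+1}}^2\le c^2\|r^t\|_{\pi_t}^2+(1-c^2)(\pi_t^\T r^t)^2\le\big(1-\sigma(1-c)\big)\|r^t\|_{\pi_t}^2 .
\]
Hence $(r_i^k)^2\le\sigma^{-1}e^{-h\sigma(1-c)}\le1/4$.
\end{IEEEproof}

\begin{lemma}[{\cite[Section~3.3]{Lan20}}]\label{lem:agd}
Let $\phi$ be convex with a $\Lambda$-Lipschitz gradient on a closed convex set $Y$, and let $u^*$ minimize $\phi$ on $Y$. Started at $u\in Y$, the accelerated gradient method uses $N$ projections and $N$ gradients at points of $Y$ to return $u'\in Y$ with $\phi(u')-\phi(u^*)\le2\Lambda\|u-u^*\|^2/N^2$.
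\end{lemma}

The next lemma is an instance of the accumulative regularization technique of~\cite{LOZ23}. We prove the form that we use.

\begin{lemma}\label{lem:res}
Let $\phi$ be $s$-strongly convex with a $\Lambda$-Lipschitz gradient on a closed convex set $Y$, where $0<4\ell\le s\le\Lambda$, and let $a\in Y$. With at most $\sqrt{\Lambda/s}\,\big(100+9\ln\frac{s}{4\ell}\big)$ gradients at points of $Y$, one can find $a^+\in Y$ and $\nu\in N_Y(a^+)$ such that $\|\nabla\phi(a^+)+\nu\|\le\ell\|a^+-a\|$.
\end{lemma}

\begin{IEEEproof}
By Lemma~\ref{lem:agd}, for a function with condition number at most $\chi$, a \emph{run} of $\lceil16\sqrt\chi\rceil\le17\sqrt\chi$ steps divides the distance to the minimizer by at least $8$. Starting at $a$, perform $\lceil\log_8(210s/(4\ell))\rceil$ runs on $\phi_0=\phi$, and call the result $u_0$. Put $s_j=4^js$, and let $S\ge0$ be the least integer with $s_S\ge\Lambda$. For $j=1,\dots,S$, obtain $u_j$ from $u_{j-1}$ by one run on
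\[
\phi_j=\phi_{j-1}+\tfrac12(s_j-s_{j-1})\|\cdot-u_{j-1}\|^2 .
\]
This function is $s_j$-strongly convex and has a $5\Lambda$-Lipschitz gradient. Finally, set
\[
a^+=\Pi_Y\big[u_S-\nabla\phi_S(u_S)/(5\Lambda)\big],\qquad \nu=5\Lambda(u_S-a^+)-\nabla\phi_S(u_S)\in N_Y(a^+).
\]
The number of gradients is at most $\sqrt{\Lambda/s}\,\big(17+17\log_8\frac{210s}{4\ell}+17\sqrt5+1\big)$, which is within the stated bound.

Let $u_j^*$ minimize $\phi_j$ on $Y$, and put $\epsilon_j=\|u_j-u_j^*\|$ and $D=\|a-u_0^*\|$. Adding the inequalities $\phi_j(u_j^*)\le\phi_j(u_{j-1}^*)$ and $\phi_{j-1}(u_{j-1}^*)\le\phi_{j-1}(u_j^*)$ gives $\|u_{j-1}-u_j^*\|\le\epsilon_{j-1}$. Therefore $\epsilon_j\le\epsilon_{j-1}/8$ and $\|u_j-u_{j-1}\|\le\frac98\epsilon_{j-1}$. The projected gradient map that defines $a^+$ is $2$-Lipschitz and fixes $u_S^*$, so $\|a^+-u_S\|\le3\epsilon_S$. It follows that
\[
\|\nabla\phi_S(a^+)+\nu\|\le30\Lambda\epsilon_S\le30s\epsilon_0,\qquad
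\|a^+-u_{j-1}\|\le\big(\tfrac97+\tfrac38\big)\epsilon_{j-1}\le2\cdot8^{1-j}\epsilon_0
\]
for $1\le j\le S$. Removing the added quadratics, we obtain
\[
\|\nabla\phi(a^+)+\nu\|\le30s\epsilon_0+\sum_{j\ge1}3\cdot4^{j-1}s\cdot2\cdot8^{1-j}\epsilon_0=42s\epsilon_0\le\tfrac45\ell D .
\]
By strong convexity, $\|a^+-u_0^*\|\le\frac45\ell D/s\le D/5$. Thus $\|a^+-a\|\ge\frac45D$, and the claim follows.
\end{IEEEproof}

\subsection{Convergence Results}

We begin with \textbf{DNE-A}. Let $x^*$ be an NE and $f_i=J_i(\cdot,x_{-i}^*)$. Define
\begin{align*}
g_i(u)&=f_i(u)-f_i(x_i^*)-\la\nabla f_i(x_i^*),u-x_i^*\ra-\tfrac{\mu_i}2\|u-x_i^*\|^2,\\
V_i^k&=\|x_i^k-x_i^*\|^2+\tfrac2{\mu_i}g_i(y_i^k),\qquad
\varepsilon_i^k=\nabla_iJ_i(u_i^k,z_{i,-i}^k)-\nabla f_i(u_i^k).
\end{align*}
Subtracting the strongly convex part of a cost is a known device in the analysis of accelerated methods~\cite{ZSC20,THO22}. Here it gives the exact sensitivity to gradient errors. An error of size $\varepsilon$ can move an exact best response by $\varepsilon/\mu_i$. The next result shows that the accelerated iteration has the same gain, however the errors vary in time.

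\begin{proposition}\label{prop:gain}
The iterates of \textbf{DNE-A} satisfy $\|x_i^k-x_i^*\|^2\le V_i^k$, $V_i^0\le\kappa_i\|x_i^0-x_i^*\|^2$, and
\[
V_i^{k+1}\le(1-\theta_i)V_i^k+\theta_i\|\varepsilon_i^k\|^2/\mu_i^2\qquad\text{for all }k\ge0 .
\]
\end{proposition}

\begin{IEEEproof}
Translate the coordinates so that $x_i^*=0$. We drop the indices $i$ and $k$, except on $\mu_i$ and $L_i$, and mark the next iterate by $+$. On $X_i$, the function $g$ is convex, satisfies the descent inequality with the constant $L_i-\mu_i$, and obeys $0\le g(u)\le\frac{L_i-\mu_i}2\|u\|^2$. This gives the first two claims.

The gradient used by the agent equals $\nabla g(u)+\mu_iu+\nabla f(0)+\varepsilon$. Hence
\[
x^+=\Pi_{X_i}\big[(1-\theta)x-(\theta/\mu_i)(\nabla g(u)+\nabla f(0)+\varepsilon)\big].
\]
We test the projection inequality at $0\in X_i$ and use $\la\nabla f(0),x^+\ra\ge0$, which is~\eqref{eq:NE}. This yields
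\begin{align}
\theta\la\nabla g(u)+\varepsilon,x^+\ra&\le-\mu_i\la x^+-(1-\theta)x,x^+\ra\nonumber\\
&=\tfrac{\mu_i}2\big((1-\theta)\|x\|^2-(1+\theta)\|x^+\|^2-(1-\theta)\|x^+-x\|^2\big).\label{eq:proj}
\end{align}
Next, $y^+-u=\theta(x^+-x)$ and also $y^+-u=(1-\theta)(y-u)+\theta(0-u)+\theta x^+$. The descent inequality, convexity and $g(0)=0$ give
\begin{equation}\label{eq:desc}
g(y^+)\le(1-\theta)g(y)+\theta\la\nabla g(u),x^+\ra+\tfrac12(L_i-\mu_i)\theta^2\|x^+-x\|^2 .
\end{equation}
We add~\eqref{eq:proj} and~\eqref{eq:desc}. Since $(L_i-\mu_i)\theta^2\le\mu_i(1-\theta)$, the terms in $\|x^+-x\|^2$ can be dropped, and
\[
\tfrac{\mu_i}2V^+\le(1-\theta)\tfrac{\mu_i}2V+\theta\big(-\la\varepsilon,x^+\ra-\tfrac{\mu_i}2\|x^+\|^2\big).
\]
The last bracket is at most $\|\varepsilon\|^2/(2\mu_i)$.
\end{IEEEproof}

We can now state the first main result.

\begin{theorem}\label{thm:A}
Let Assumptions~\ref{as:smooth}, \ref{as:weak} and~\ref{as:graph} hold, and let $(h,\delta)$ be a memory of the estimates, as provided by Lemma~\ref{lem:mem}. Put
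\[
\rho=\max\Big\{1-(1-q)\min_i\theta_i,\ \big(\delta+(1-\delta)q\big)^{1/h}\Big\}<1,\qquad
C_0=\kappa\max_{i,j}\frac{\|z_{ij}^0-x_j^*\|^2}{p_j^2}.
\]
Then the iterates of \textbf{DNE-A} satisfy, for all $i$, $j$ and $k\ge0$,
\[
\|x_j^k-x_j^*\|^2\le C_0p_j^2\rho^k,\qquad\|z_{ij}^k-x_j^*\|^2\le C_0p_j^2\rho^k/q .
\]
In particular, with $\theta_i=1/(1+\sqrt{\kappa_i})$, the algorithm has time constant
\[
\max\Big\{\frac{1+\sqrt\kappa}{1-q},\ \frac{h}{-\ln(\delta+(1-\delta)q)}\Big\}.
\]
\end{theorem}

\begin{IEEEproof}
We prove by induction that $V_j^k\le C_0p_j^2\rho^k$, together with the bound on the estimates. The bound on $V_j^0$ is in Proposition~\ref{prop:gain}. Suppose that the bounds on $V_j^t$ hold for $t\le k$, and those on the estimates for $t<k$.

If $k<h$, convexity of the squared norm gives $\|z_{ij}^k-x_j^*\|^2\le C_0p_j^2$. This suffices because $\rho^k\ge\rho^h\ge q$. If $k\ge h$, the memory property and $1/q>1$ give
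\[
\|z_{ij}^k-x_j^*\|^2\le C_0p_j^2\rho^{k-h}\big(1-\delta+\delta/q\big)\le C_0p_j^2\rho^k/q .
\]
Assumption~\ref{as:weak} now implies $\|\varepsilon_i^k\|^2/\mu_i^2\le qC_0p_i^2\rho^k$. By Proposition~\ref{prop:gain},
\[
V_i^{k+1}\le(1-\theta_i+\theta_iq)\,C_0p_i^2\rho^k\le C_0p_i^2\rho^{k+1},
\]
which completes the induction. The time constant follows from $1-t\le e^{-t}$.
\end{IEEEproof}

\begin{remark}\label{rem:compare}
The rate in~\cite[Theorem~1]{NNN23} is the spectral radius $\rho_M$ of a nonnegative $3\times3$ matrix $M$. If $\bar\alpha$ is the largest step-size, its entries satisfy $M_{11}\ge c$, $M_{22}\ge1-\bar\alpha\sigma\mu$ and $M_{12}M_{21}\ge\sqrt2\,c\bar\alpha^2L^2$. The inequality $\rho_M<1$ forces $M_{12}M_{21}<(1-M_{11})(1-M_{22})$, which bounds $\bar\alpha$. Since $\rho_M\ge M_{22}$, every choice of step-sizes and momentum parameters has
\[
1-\rho_M\le\bar\alpha\sigma\mu\le\frac{(1-c)\sigma^2}{\sqrt2\,c\,\kappa^2}.
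\]
Under the same hypotheses,~\eqref{eq:oldq} and Theorem~\ref{thm:A} give the time constants
\[
\max\Big\{2(1+\sqrt\kappa),\ 3\Big\lceil\frac{\ln(4/\sigma)}{\sigma(1-c)}\Big\rceil\Big\}
\qquad\text{and}\qquad
\max\Big\{2(1+\sqrt\kappa),\ \frac{2(m-1)}{\ln(2m)}\Big\}
\]
for the averaging rule and the time-stamp rule, respectively.
\end{remark}

We turn to \textbf{DNE-P}, and first bound the progress made in one stage.

\begin{proposition}\label{prop:stage}
Under Assumption~\ref{as:mono}, the stages of \textbf{DNE-P} satisfy
\[
\|a^t-x^*\|^2\le2(1+\mu/\lambda)^{-t}\|x^0-x^*\|^2\qquad\text{for all }t\ge0 .
\]
\end{proposition}

\begin{IEEEproof}
Let $\Psi_t=\|v^t-x^*\|^2+\|v^t-a^t\|^2$ and $s=\lambda+\mu$. Write $a,\nu,r,v^+$ for the variables with index $t+1$, and $v=v^t$. The block $r_i$ is the sum of the local residual $\nabla\phi(a_i)+\nu_i$ and the difference $\nabla_iJ_i(a)-\nabla_iJ_i(a_i,a_{-i}^t)$. By~\eqref{eq:ell}, $\|r\|\le2\ell\|a-a^t\|$. Since $r=s(a-v^+)$ and $4\ell=\lambda\le s$, we get
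\begin{equation}\label{eq:r}
2s\|a-v^+\|^2\le\tfrac\lambda2\|a-a^t\|^2\le\lambda\|a-v\|^2+\lambda\|v-a^t\|^2 .
\end{equation}
Strong monotonicity,~\eqref{eq:NE} and $\nu\in N_X(a)$ give $\la F(a)+\nu,a-x^*\ra\ge\mu\|a-x^*\|^2$. Moreover, $F(a)+\nu=s(a-v^+)-\lambda(a-v)$. We apply the identity $2\la a-b,a-x^*\ra=\|a-b\|^2+\|a-x^*\|^2-\|b-x^*\|^2$ with $b=v^+$ and with $b=v$, and obtain
\[
s\|v^+-x^*\|^2+\mu\|a-x^*\|^2\le\lambda\|v-x^*\|^2-\lambda\|a-v\|^2+s\|a-v^+\|^2 .
\]
Adding~\eqref{eq:r} yields $s\Psi_{t+1}\le\lambda\Psi_t$. Finally, $\Psi_0=\|x^0-x^*\|^2$ and $\|a^t-x^*\|^2\le2\Psi_t$.
\end{IEEEproof}

\begin{theorem}\label{thm:P}
Let Assumptions~\ref{as:smooth}, \ref{as:mono} and~\ref{as:graph} hold. Put $\lambda=4\ell$ and $N=\sqrt{\frac{L+\lambda}{\mu+\lambda}}\,\big(101+9\ln(1+\mu/\lambda)\big)$. Then the actions generated by \textbf{DNE-P} satisfy
\[
\|x^k-x^*\|^2\le4(1+\mu/\lambda)^{-\lfloor k/(\tau+N)\rfloor}\|x^0-x^*\|^2\qquad\text{for all }k\ge0 .
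\]
In particular, the algorithm has time constant $450\,T^*(\ell,\tau)$.
\end{theorem}

\begin{IEEEproof}
No block of $a^{t+2}$ is computed before all blocks of $a^{t+1}$ are. Hence the stage indices of the current actions differ by at most one. Also, a block of $a^t$ is discarded only after every agent has finished using $a^t$. Once all blocks of $a^t$ exist, every agent has received them within $\tau$ rounds. It then needs one gradient to compute $v_i^t$, and applies Lemma~\ref{lem:res} with $s=\mu+\lambda$ and $\Lambda=L_i+\lambda$. This takes at most $N$ rounds. Thus all blocks of $a^t$ exist by time $t(\tau+N)$. Consequently, $x^k$ consists of blocks of $a^t$ and $a^{t+1}$ for some $t\ge\lfloor k/(\tau+N)\rfloor$, and Proposition~\ref{prop:stage} gives the bound.

The algorithm therefore has time constant $(\tau+N)/\ln(1+\mu/\lambda)$. By concavity, $\ln(1+\mu/\lambda)\ge\frac14\ln(1+\mu/\ell)$. We also have $\ln(1+\mu/\lambda)\ge\mu/(\mu+\lambda)$ and $(L+\lambda)(\mu+\lambda)\le8L(\mu+\ell)+16\ell^2$. Hence
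\[
\frac{N}{\ln(1+\mu/\lambda)}\le110\,\frac{\sqrt{(L+\lambda)(\mu+\lambda)}}{\mu}\le312\,\frac{\sqrt{L(\mu+\ell)}}\mu+440\,\frac\ell\mu .
\]
It remains to use $\ell/\mu\le\tau/\ln(1+\mu/\ell)$.
\end{IEEEproof}

\section{Worst-Case Examples}\label{sec:low}

\subsection{The Coupling Threshold}

The condition $q<1$ in Theorem~\ref{thm:A} cannot be replaced by $q<q_0$ with any $q_0>1$, even for strongly monotone games. The example is in the spirit of the necessity theorem for chaotic relaxation~\cite{CM69}.

\begin{proposition}\label{prop:div}
Let $m\ge2$, $\mu>0$, $q>1$ and $\theta_1,\dots,\theta_m\in(0,1]$. There are a $\mu$-strongly monotone quadratic game with $X_i=\R$, $L_i=\mu$ and $\sqrt{m-1}\,\Lc=q\mu$, and a periodic sequence of positive row-stochastic matrices, for which \textbf{DNE-A} with the averaging rule has an unbounded trajectory.
\end{proposition}

\begin{IEEEproof}
Let $B$ be the $m\times m$ matrix with entries $q/(m-1)$ below the diagonal and zeros elsewhere. The mapping $F(x)=\mu(I-B+B^\T)x$ is that of a quadratic game with the stated constants. The action update becomes $x_i^{k+1}=(1-\theta_i)x_i^k+\theta_i[(B-B^\T)z_i^k]_i$, so the vectors $z_i^k$ evolve linearly.

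Allow zero weights for the moment. A period has $m$ phases. In the first round of phase $i$, agent $i$ copies the estimates of agent $i-1$ (of agent $m$ if $i=1$), and the others keep theirs. Then $W_k=I$ for $N$ rounds. As $N\to\infty$, agent $i$ reaches its best response to the copied estimates. In the limit, one period maps $z_m$ to its Gauss--Seidel update $-Gz_m$, where $G=(I-B)^{-1}B^\T$, regardless of the other $z_i$. The limiting period map is thus block triangular, with $-G$ as a diagonal block.

The matrices $(I-B)^{-1}$ and $G$ are nonnegative, and $B^\T\one=q\one-B\one\ge q(I-B)\one$. Hence $G\one\ge q\one$, and $G$ has spectral radius at least $q>1$. By continuity, the period map still has spectral radius above $1$ when $N$ is large and each $W_k$ is replaced by $(1-\epsilon)W_k+\epsilon\one\one^\T/m$ with a small $\epsilon>0$.
\end{IEEEproof}

\subsection{Lower Bounds on the Time Constant}

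We now consider any algorithm that follows the round structure of Section~\ref{sec:algo}, with $x^0=0$. Its query points, messages and actions are arbitrary measurable functions of the agent's past observations and of a shared random seed. It may know the graph and all constants. Fix a digraph and two disjoint sets $P,Q$ of $r$ agents each.

A \emph{chain} consists of a matrix $A\in\R^{M\times M}$, a nonzero multiple $b$ of $\e_1$, and a partition of $[M]$ into nonempty sets $I_P,I_Q$, such that:
\begin{itemize}
\item $A_{st}=0$ for $s>t+1$, and $\xi^\T A\xi\ge\mu\|\xi\|^2$ for all $\xi$;
\item the blocks $A_{PP}$ and $A_{QQ}$ are symmetric with norm at most $L$, and $\|A_{PQ}\|,\|A_{QP}\|\le\ell$.
\end{itemize}
Its solution is $\xi^*=A^{-1}b$. The chain is \emph{alternating} if $I_P$ is the set of odd indices. Splitting a chain between distant nodes is an idea of~\cite{Scaman17}. Our treatment of randomization is related to the reduction to block Krylov methods in~\cite{Chewi23}.

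\begin{proposition}\label{prop:red}
Fix a chain. Let $d=1$ or, if the chain is alternating, let $d$ be the graph distance from $P$ to $Q$. For every algorithm and every positive multiple $K$ of $d$, there is an unconstrained quadratic game satisfying Assumption~\ref{as:mono}, with $L_i\le L$, $L_{-i}\le\ell/\sqrt r$ and $x^*\ne0$, such that
\[
\mathbb E\|x^K-x^*\|^2\ge\frac{\sum_{s>2K/d}(\xi_s^*)^2}{2\|\xi^*\|^2}\,\|x^*\|^2 .
\]
\end{proposition}

\begin{IEEEproof}
\emph{The game.} Let $n_0=2mM(2K+1)$, and fix a unit vector $\e\in\R^{n_0}$. An agent in group $g\in\{P,Q\}$ acts in the space $\mathcal H_g=\R^{I_g\times n_0}$ with the Frobenius norm. Let $U_g$ be an orthogonal transformation of $\mathcal H_g$, and let $\hat x_g$ be the mean action of group $g$. For $i\in P$, put
\[
\nabla_iJ_i(x)=U_P\big(A_{PP}U_P^{-1}x_i+A_{PQ}U_Q^{-1}\hat x_Q-b_P\e^\T\big),
\]
and define the gradients for $i\in Q$ symmetrically. These come from quadratic costs because $A_{PP}$ and $A_{QQ}$ are symmetric. Every other agent has the known scalar cost $\mu x_i^2/2$.

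Write $\xi_i=U_g^{-1}x_i$, and let $\hat\xi=(\hat\xi_P,\hat\xi_Q)$ collect the group means. The two groups contribute
\[
r\la A\hat\xi,\hat\xi\ra+\sum_g\sum_{i\in g}\la A_{gg}(\xi_i-\hat\xi_g),\xi_i-\hat\xi_g\ra\ge\mu\sum_{i\in P\cup Q}\|\xi_i\|^2
\]
to $\la F(x)-F(0),x\ra$, so $F$ is $\mu$-strongly monotone. Inequality~\eqref{eq:ell} and the bound on $L_{-i}$ follow from $r\|\hat x_g\|^2\le\sum_{i\in g}\|x_i\|^2$. The NE is $x_i^*=U_g(\xi_g^*\e^\T)$ for $i\in g$, and $\|x^*\|^2=r\|\xi^*\|^2$. We draw $U_P$ and $U_Q$ independently from the Haar measure, and prove the bound on average.

\emph{Ordering the queries.} Call the queries of one group in one round a \emph{batch}. Divide the $K$ rounds into windows of $d$ rounds. Within a window, list the batches of $Q$ chronologically, and then those of $P$. An answer obtained in $P$ cannot influence a query in $Q$ less than $d$ rounds later. Hence the query points of each batch are determined by the seed and by the answers to the batches listed before it.

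\emph{Revealing the rotations.} Let $\mathcal S_g\subseteq\mathcal H_g$, initially $\{0\}$, be the subspace on which $U_g$ has been revealed. To answer a batch, we first reveal the $2r$ preimages $U_g^{-1}x$ that occur in its gradients, and then the $r$ images that are its answers. At the end we reveal the preimages of the $2r$ actions $x_i^K$. By invariance of the Haar measure, given all that has been revealed, the restrictions of the $U_g$ to $\mathcal S_g^\perp$ are independent uniform isometries onto $(U_g\mathcal S_g)^\perp$. The unknown part of a preimage therefore has a known norm and a uniform direction in $\mathcal S_g^\perp$. We generate this direction by projecting a fresh standard Gaussian matrix $Z\in\mathcal H_g$ onto $\mathcal S_g^\perp$. Then
\begin{equation}\label{eq:lazy}
U_g^{-1}x\in\mathcal S_g+\R Z .
\end{equation}
We draw one $Z$ for each preimage, whether or not it is needed, and so at most $m(2K+1)$ in all. Let $E\subseteq\R^{n_0}$ be the span of all their rows. Its law is rotation invariant and $\dim E\le n_0/2$. Thus $\mathbb E\,\mathrm{dist}^2(\e,E)\ge1/2$.

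\emph{Progress.} Say that the depth is at most $s$ if, in every matrix of $\mathcal S_P$ and $\mathcal S_Q$, all rows with index above $s$ lie in $E$. Initially this holds with $s=0$. By~\eqref{eq:lazy}, revealing preimages preserves it. An answer to group $g$ adds to $\mathcal S_g$ the $g$-block of $A\Xi-b\e^\T$, where the two blocks of $\Xi$ already lie in $\mathcal S_P$ and $\mathcal S_Q$. By the zero pattern of $A$ and $b$, the rows of this matrix with index above $s+1$ lie in $E$. So a batch raises the bound $s$ by at most one, and only if $s+1\in I_g$. For both choices of $d$, a window raises it by at most two.

It follows that the rows of $U_g^{-1}x_i^K$ with index $s>2K/d$ lie in $E$. The corresponding rows of $U_g^{-1}x_i^*$ are $\xi_s^*\e^\T$. Hence $\|x^K-x^*\|^2\ge r\,\mathrm{dist}^2(\e,E)\sum_{s>2K/d}(\xi_s^*)^2$. Taking expectations proves the bound on average, and therefore for some $U_P,U_Q$.
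\end{IEEEproof}

Of the three chains below, the first is Nesterov's~\cite{Nes04}, and the second is a bilinear chain of the kind used in~\cite{ZHZ22}. The third is the new ingredient. It places an ill-conditioned local problem between consecutive interactions, and uses $A_{PQ}\ne-A_{QP}^\T$ to keep the solution from decaying along it.

\begin{proposition}\label{prop:chains}
Let $L\ge4\mu$. In each case below there are an integer $n_b\ge1$ and a number $\varrho\in(0,1)$ such that, for every $k\ge1$, some chain satisfies $\sum_{s>2kn_b}(\xi_s^*)^2\ge\frac12\varrho^{4k}\|\xi^*\|^2$:
\begin{enumerate}
\item[(a)] $n_b=1$ and $\ln(1/\varrho)\le4\sqrt{\mu/L}$;
\item[(b)] $n_b=1$, $\ln(1/\varrho)\le2\ln(1+\mu/\ell)$, and the chain is alternating;
\item[(c)] $n_b\ge\sqrt{L/(2\ell)}$ and $\ln(1/\varrho)\le24\mu/\ell$, provided that $24\mu\le\ell\le L/2$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
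Suppose that a vector consists of $4k$ blocks whose norms are proportional to $\varrho^j$. Then its last $2k$ blocks carry the fraction $\varrho^{4k}/(1+\varrho^{4k})\ge\frac12\varrho^{4k}$ of its squared norm. We use this in (a) and (c).

(a) Let $\varrho=(\sqrt L-\sqrt\mu)/(\sqrt L+\sqrt\mu)$. Let $H$ be the tridiagonal matrix of order $4k$ with diagonal $(2,\dots,2,2-\varrho)$ and off-diagonal entries $-1$, so that $0\preceq H\preceq4I$. Put $A=\mu I+\frac{L-\mu}4H$ and $\xi_s^*=\varrho^s$. Since $(L-\mu)(1-\varrho)^2=4\mu\varrho$, only the first entry of $b=A\xi^*$ is nonzero. Assign these indices to $P$, and append for $Q$ one decoupled index with diagonal entry $\mu$. Finally, $\ln(1/\varrho)\le2/(\sqrt{L/\mu}-1)\le4\sqrt{\mu/L}$.

(b) Let $\varrho\in(0,1)$ solve $\ell(1-\varrho^2)=2\mu\varrho$. Then $1/\varrho=\varrho+2\mu/\ell\le(1+\mu/\ell)^2$. Take $M=4k$ and $A=\mu I+H$, where $H$ is skew-symmetric and tridiagonal, with $H_{s,s+1}=\ell/2$ for $s<M-1$ and $H_{M-1,M}=\frac\ell2\sqrt{1-\varrho^2}$. We have $\|H\|\le\ell$, and the diagonal blocks of $A$ for the alternating partition equal $\mu I$. Put $\xi_s^*=\varrho^s$ for $s<M$ and $\xi_M^*=\varrho^M/\sqrt{1-\varrho^2}$. Again only the first entry of $b=A\xi^*$ is nonzero. The indices above $2k$ carry exactly the fraction $\varrho^{4k}$ of $\|\xi^*\|^2$.

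(c) Let $N=\lfloor\sqrt{L/(2\ell)}\rfloor\ge1$ and $n_b=N+2$. Index $\R^{N+1}$ by $0,\dots,N$. Let $\omega_0=\omega_N=1$ and $\omega_s=N^{-1/2}$ for $0<s<N$. Define a symmetric tridiagonal matrix $\Delta$ by
\[
\zeta^\T\Delta\zeta=N\sum_{s=1}^N\Big(\frac{\zeta_s}{\omega_s}-\frac{\zeta_{s-1}}{\omega_{s-1}}\Big)^2 .
\]
Then $\Delta\omega=0$ and $\|\Delta\|\le4N^2$. By the Cauchy--Schwarz inequality, $\zeta^\T\Delta\zeta\ge(\zeta_0-\zeta_N)^2$.

The vector $\xi$ has $4k$ consecutive blocks $\xi^j=(\zeta^j,\eta^j)\in\R^{N+1}\times\R$. The entries of $\zeta^j$ belong to $P$, and $\eta^j$ belongs to $Q$. With the convention $\eta^0=0$, define
\begin{equation}\label{eq:H}
(H\xi)^j=\Big(\Delta\zeta^j+(\zeta_N^j-\eta^j)\e_N+(\eta^j-\eta^{j-1})\e_0,\ \ \eta^j-\zeta_N^j\Big),
\end{equation}
and let $A=\mu I+\frac\ell3H$. No row involves an earlier coordinate other than the immediately preceding one, so $A$ has the required zero pattern. Its blocks $A_{PP}$ and $A_{QQ}$ are symmetric, with norm at most $\mu+\frac\ell3(4N^2+1)\le2\ell N^2\le L$. Also, $\|A_{PQ}\|\le\sqrt5\,\ell/3$ and $\|A_{QP}\|=\ell/3$. For any value of $\eta^{j-1}$,
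\begin{align}
\la(H\xi)^j,\xi^j\ra&\ge(\zeta_0^j-\zeta_N^j)^2+(\zeta_N^j-\eta^j)^2+\zeta_0^j(\eta^j-\eta^{j-1})\nonumber\\
&\ge\tfrac12(\zeta_0^j-\eta^j)^2+\zeta_0^j(\eta^j-\eta^{j-1})\ \ge\ \tfrac12(\eta^j)^2-\tfrac12(\eta^{j-1})^2 .\label{eq:pass}
\end{align}
Summing over $j$ shows that $\xi^\T A\xi\ge\mu\|\xi\|^2$.

Let $b$ have first entry $\ell/3$, and put $\epsilon=3\mu/\ell\le1/8$. The equation $A\xi=b$ says that $\epsilon\xi^j+(H\xi)^j=0$ for all $j$, where~\eqref{eq:H} is now read with $\eta^0=1$. Every block solves the same nonsingular linear system, with a right-hand side proportional to $\eta^{j-1}$. Hence $\xi^j=\varrho^{j-1}\xi^1$, where $\varrho$ is the last entry of $\xi^1\ne0$. Taking the inner product of the first block equation with $\xi^1$ and using~\eqref{eq:pass}, we get
\[
0<\epsilon\|\xi^1\|^2\le\tfrac12(1-\varrho^2)\le1-\varrho .
\]
Taking its inner product with $(\omega,1)$, which has norm at most $2$, we get
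\[
1-\varrho=\epsilon\la(\omega,1),\xi^1\ra\le2\epsilon\|\xi^1\| .
\]
Together these give $0<1-\varrho\le4\epsilon\le1/2$. Therefore $\ln(1/\varrho)\le8\epsilon=24\mu/\ell$.
\end{IEEEproof}

\begin{theorem}\label{thm:low}
Let $m\ge2$, $L\ge4\mu>0$ and $\ell,\Lc>0$. Consider unconstrained $\mu$-strongly monotone quadratic games with $L_i\le L$, and a possibly randomized algorithm that evaluates one partial gradient per agent and round.
\begin{enumerate}
\item[(a)] On any fixed strongly connected digraph of diameter $\tau$, every time constant $T$ of the algorithm for the games that satisfy~\eqref{eq:ell} obeys $T\ge T^*(\ell,\tau)/150$.
\item[(b)] On the directed cycle, every time constant $T$ of the algorithm for the games with $L_{-i}\le\Lc$ obeys $T\ge T^*(\sqrt{m-1}\,\Lc,\,m-1)/600$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Suppose that $T$ is a time constant for a class that contains the games of Proposition~\ref{prop:red}. We take $K=dn_bk$ and combine~\eqref{eq:T} with Propositions~\ref{prop:red} and~\ref{prop:chains}. This gives $\frac14\varrho^{4k}\le Ce^{-dn_bk/T}$ for all $k$, so $T\ge dn_b/(4\ln(1/\varrho))$. Let $D$ be the distance from $P$ to $Q$. The three chains yield
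\[
\sqrt{L/\mu}\le16T,\qquad\frac{D}{\ln(1+\mu/\ell)}\le8T,\qquad\frac{\sqrt{L\ell}}\mu\le136T\quad\text{if }24\mu\le\ell\le L/2 .
\]
We bound $T_0=\sqrt{L(\mu+\ell)}/\mu$ in three cases. If $\ell\le24\mu$, then $T_0\le5\sqrt{L/\mu}\le80T$. If $24\mu<\ell\le L/2$, then $T_0\le1.03\sqrt{L\ell}/\mu\le141T$. Otherwise, $T_0\le1.5\,\ell/\mu\le1.5/\ln(1+\mu/\ell)\le12T$. In all cases, $T^*(\ell,D)\le150T$.

For (a), let $P$ and $Q$ be single nodes at distance $\tau$. For (b), number the nodes along the cycle and put $r=\lceil m/4\rceil$. Let $P$ and $Q$ be the first and the last $r$ nodes, and take $\ell=\sqrt r\,\Lc$. Then $D=m-2r+1\ge(m-1)/2$ and $\ell\ge\frac12\sqrt{m-1}\,\Lc$. The function $T^*$ increases in both arguments, and halving both divides it by at most $4$.
\end{IEEEproof}

\begin{remark}
Let $\kappa\ge4$. By Theorems~\ref{thm:P} and~\ref{thm:low}(b), the best time constant that can be guaranteed under the standing assumptions of~\cite{NNN23} is $T^*(\sqrt{m-1}\,\Lc,m-1)$ up to an absolute factor, whether or not~\eqref{eq:old} holds. Suppose that $q=\sqrt{m-1}\,\Lc/\mu\le1/2$, which covers~\eqref{eq:old}. Then $\ln(1+1/q)\le2\ln(1/q)$, and Theorem~\ref{thm:A} gives \textbf{DNE-A} with time stamps a time constant of at most four times this value. In that range, a single loop with constant local parameters is already optimal.
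\end{remark}

\section{Conclusions and Future Work}\label{sec:conc}

Under the best-response contraction condition, momentum tuned from the local cost alone gives a $\sqrt\kappa$ rate for NE seeking over uniformly connected time-varying digraphs, with or without constraints. For strongly monotone games with $\kappa\ge4$, the optimal dimension-free time constant in the partial-gradient model is of order~\eqref{eq:Tstar}, on fixed strongly connected digraphs and in the worst case over sequences of them. We have not optimized the absolute constants. It remains open whether a single-loop method attains~\eqref{eq:Tstar} under strong coupling, and whether the factor $1/(1-q)$ that multiplies $\sqrt\kappa$ in Theorem~\ref{thm:A} is necessary under Assumption~\ref{as:weak} alone.

\end{document}
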